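# Near-Tight Bounds for Distributed Matrix Tracking by Stacking and Broadcasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rows of a matrix $A$ with $d$ columns arrive at $m$ sites, and a coordinator must at all times hold a matrix $B$ with $\|A^\top A-B^\top B\|_2\le\varepsilon\|A\|_F^2$. Ghashami, Phillips and Li gave protocols that send about $m/\varepsilon$ or $1/\varepsilon^2$ rows each time $\|A\|_F^2$ doubles. They asked whether the $\sqrt m/\varepsilon$ bound for heavy hitters extends to matrices. We settle this for *stacking protocols*, in which $B$ consists of all rows sent by the sites and the coordinator speaks only by broadcasts, which are charged. For $m\le1/\varepsilon^2$, the optimal randomized cost per doubling is, up to logarithmic factors,

$$\min\left\{\frac m\varepsilon,\ \frac{\sqrt{md}}{\varepsilon},\ \frac{\sqrt m}{\varepsilon^{5/4}},\ \frac1{\varepsilon^2}\right\}.$$

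The lower bound assumes that $m$, $d$ and $1/(m\varepsilon^2)$ exceed an absolute constant. It allows messages of unbounded length and uses rows with only two nonzero entries. The upper bound comes from a new protocol that repairs past sampling errors by tilting later rows. It improves on both earlier protocols by a factor of up to about $\varepsilon^{-1/4}$.

## 1 Introduction

Ghashami, Phillips and Li [5] introduced continuous matrix approximation on distributed streams and approached it through weighted heavy hitters. Three of their four heavy-hitter protocols carry over to matrices. The fourth, P4, saves a factor $\sqrt m$ by letting the random errors of different sites cancel. Their appendix describes a failed attempt to extend P4 and leaves the $\sqrt m/\varepsilon$ bound open. This paper determines how much of that saving is available to protocols of their kind.

**Motivation.** In the best deterministic protocol of [5], called P2, the coordinator appends each row it receives and occasionally broadcasts a threshold. The output is therefore itself a short stream of rows, which any insertion-only algorithm can consume. The attempted extension of P4 has the same form, since each site's estimate only grows in the semidefinite order. For heavy hitters this form costs at most a logarithmic factor. We show that for matrices it has a polynomial price.

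**Distributed matrix tracking.** A stream of $N$ rows in $\mathbb R^d$ is fixed in advance, and each row arrives at one of $m$ sites. The *weight* of a row is its squared norm. As in [5], input weights lie in $[1,\beta]$.

**Definition 1 (Success).** A run *succeeds* if, after every arrival and the communication that follows it, $\|A^\top A-B^\top B\|_2\le\varepsilon\|A\|_F^2$. Here $A$ holds the rows seen so far.

**Definition 2 (Stacking protocol).** All parties share a random string. A message from a site may have any length and may contain any number of rows, which need not be input rows. The matrix $B$ is the stack of all rows sent so far. The coordinator communicates only by broadcasting bits to all sites. The *cost* is $1$ per site message and $m\log m$ per broadcast bit.

The factor $\log m$ pays for the information carried by the timing of a broadcast. Our lower bound grants the protocol two further advantages.

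- Every site knows the *schedule*, meaning the site and weight of every row. Broadcasts that depend only on the schedule and the random string are then unnecessary. This covers all broadcasts in the matrix protocols of [5].
- The protocol may be *$\nu$-retracting*. A sent row $z$ may be marked negative, and then contributes $-zz^\top$ to the estimate of $A^\top A$. Success also requires that the total weight of negative rows never exceed $\nu\|A\|_F^2$. Stacking is the case $\nu=0$.

**Additional notations.** We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $\preceq$ for the semidefinite order. Logarithms are base two unless written $\ln$, and $\varepsilon,\delta\in(0,1)$.

**Our contributions.**

- Section 4 gives a stacking protocol that meets the bound in the abstract for $m\le\varepsilon^{-2}$ (Theorem 1). Each site message is one row or one number. On rows with one nonzero entry, which is the heavy-hitters case, it costs about $\sqrt m/\varepsilon$ per doubling.
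- Section 5 proves a lower bound that matches up to logarithmic factors, provided $m$, $d$ and $1/(m\varepsilon^2)$ exceed a constant (Theorem 2). Two nonzero entries per row suffice.
- The lower bound degrades gradually with retraction. Allowing $\nu>0$ only adds the term $\sqrt{m/\nu}/\varepsilon$ to the minimum, provided $\nu$ is below a constant.

For $d\ge\varepsilon^{-1/2}$, the costs per doubling are as follows, with logarithmic factors omitted.

| Number of sites | Best in [5] | Optimal stacking protocol |
|---|---|---|
| $m\le\varepsilon^{-1/2}$ | $m/\varepsilon$ | $m/\varepsilon$ |
| $\varepsilon^{-1/2}\le m\le\varepsilon^{-3/2}$ | $\min\{m/\varepsilon,\,1/\varepsilon^2\}$ | $\sqrt m/\varepsilon^{5/4}$ |
| $\varepsilon^{-3/2}\le m\ll\varepsilon^{-2}$ | $1/\varepsilon^2$ | $1/\varepsilon^2$ |

For example, at $m=1/\varepsilon$ the protocols of [5] cost $\varepsilon^{-2}$ and the hoped-for bound is $\varepsilon^{-3/2}$. The optimum for stacking protocols is $\varepsilon^{-7/4}$.

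## 2 Related work

**Matrix approximation on distributed data.** Protocol P2 of [5] sends $O((m/\varepsilon)\log(\beta N))$ rows. The sampling protocol P3 sends about $m+1/\varepsilon^2$ messages per doubling. Zhang et al. [17] treated sliding windows. Yin et al. [16] reduced the update time of P2 while keeping its communication. We know of no published tracking bound that improves on both $m/\varepsilon$ and $1/\varepsilon^2$ by a polynomial factor.

For a one-time computation, Huang et al. [6] achieve about $\sqrt m/\varepsilon$ rows and prove a deterministic lower bound. A natural way to use their protocol for tracking is to run it on dyadic blocks of time and replace short blocks by longer ones. Such a scheme discards most of what it sends, so our lower bound does not rule it out.

**Heavy hitters in distributed streams.** Counts and heavy hitters need $\Theta(m/\varepsilon)$ messages per doubling deterministically [15]. With randomization and $m\le\varepsilon^{-2}$, they need $\Theta(\sqrt m/\varepsilon)$ [8]. The latter was the randomized message lower bound known for matrices. Like [8, 14], our lower bound ends with an anti-concentration argument across sites. The new step shows that a site cannot repair an entry after its rows have passed.

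**Other related work.** Cohen et al. [3] study irrevocable row selection in a single stream. Discrepancy methods were used for distributed summaries by Huang and Yi [7], and for covariance coresets of size about $\sqrt d/\varepsilon$ by Karnin and Liberty [9].

Our sampling probabilities adapt the self-balancing walk of Alweiss, Liu and Sawhney [1], which Dwivedi and Mackey [4] applied to thinning. The $\sqrt{md}/\varepsilon$ term follows from that idea. Carrying an error into later messages is familiar from gradient compression [11]. Our tilting step does this using only positive semidefinite updates.

## 3 Insights, Rounds and Pieces

We begin with an informal account of the exponent $5/4$. Think of a site's data as $1/\varepsilon$ pieces of equal weight. Biases add across sites, while independent noise partly cancels. A site can therefore afford a bias of one piece and noise of $\sqrt m$ pieces.

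Suppose the site sends a fraction $p$ of its pieces, scaled by $1/p$. For heavy hitters, each column of the error matrix holds one rounding error of size $1/p$, so $p\approx1/\sqrt m$ suffices. For general rows a column may collect $k$ such errors, which forces $p\approx\sqrt{k/m}$.

To keep $k$ small, the site can send $v+\xi$ in place of a unit vector $v$. The cross term $\xi v^\top+v\xi^\top$ repairs the error along $v$, but the term $\xi\xi^\top$ is a bias that cannot be withdrawn. Spreading each repair over $k$ messages leaves a bias of about $1/(\varepsilon k^2)$ pieces. This is affordable when $k\approx\varepsilon^{-1/2}$, and the cost is then $pm/\varepsilon\approx\sqrt m/\varepsilon^{5/4}$.

**Rounds.** We use the standard doubling scheme. All parties hold a power of two $\hat F$, initially $1$. A site reports its unreported weight when that weight reaches $\hat F/m$. The coordinator sets $\hat F$ to the largest power of two not exceeding the reported total, and broadcasts any increase of $\log\hat F$ in unary. This happens before the arriving row is processed further, so at that point

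$$\hat F\le\|A\|_F^2\le3\hat F.$$

A *round* is a period in which $\hat F$ is constant. There are $O(\log(2\beta N))$ rounds and broadcast bits, and $O(m)$ reports per round.

**Pieces.** Put

$$T=\lceil6/\varepsilon\rceil,\qquad w=\frac{\hat F}{mT},\qquad D=3mT.$$

Following P2, each site keeps a matrix $\Sigma$, which is reset to zero in each round. On receiving a row $a$, it adds $aa^\top$ to $\Sigma$. While $\Sigma$ has a unit eigenvector $v$ with eigenvalue at least $w$, the site subtracts $wvv^\top$ and releases $v$ as a *piece*. A round has at most $D$ pieces, and they do not depend on any random choice.

**Lemma 1.** *Suppose that in every round, after each piece is handled, the pieces $v$ and the sent rows $z$ of that round satisfy*

$$\Big\|w\sum vv^\top-\sum zz^\top\Big\|_2\le2mw. \tag{1}$$

*Then the run succeeds.*

*Proof.* After each arrival, every site has $0\preceq\Sigma\preceq wI$. A current or finished round therefore contributes error at most $3mw=3\hat F/T$. These terms grow geometrically, so the total is at most $6\hat F/T\le\varepsilon\|A\|_F^2$ for the current $\hat F$. ∎

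## 4 Matrix Tracking by Tilting Rows

Assume $m\le\varepsilon^{-2}$. In round $r=1,2,\ldots$, set

$$k=\min\{\sqrt T,\ d,\ T^2/m\},\qquad \Lambda=500\ln\frac{14D^2r^2}{\delta},\qquad p=\Lambda\sqrt{k/m},\qquad \lambda=p/\Lambda .$$

If $p>1/2$, the sites send $\sqrt w\,v$ for every piece, and (1) is trivial. Otherwise the term attaining the minimum in $k$ selects one of three modes.

- *Sampling* ($k=T^2/m$). Send $\sqrt{w/p}\,v$ independently with probability $p$.
- *Balancing* ($k=d$). Run Algorithm 4.1 with $\gamma=0$.
- *Tilting* ($k=\sqrt T$). Run Algorithm 4.1 with $\gamma=\lambda/k$.

If all rows are known to have one nonzero entry, we take the pieces to be standard basis vectors and use balancing with $k=1$.

### 4.1 The Protocol at a Site

Each site cuts its pieces into *chunks* of $T$ consecutive pieces, the last of which may be shorter. A round has at most $4m$ chunks. Each chunk uses independent random choices and its own symmetric error matrix $R$, initially zero.

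For a unit vector $v$ and $V=vv^\top$, define a linear map on $d\times d$ matrices by

$$\mathcal M_v(X)=X-\lambda VXV-\gamma\big(VX(I-V)+(I-V)XV\big).$$

It scales the block $VXV$ by $1-\lambda$, scales the two mixed blocks by $1-\gamma$, and fixes the remaining block. It is thus a self-adjoint contraction for the Frobenius inner product.

> **Algorithm 4.1: Processing a piece $v$**
>
> 1. Set $\rho=v^\top Rv$.
> 2. If $|\rho|>\Lambda/2$ or $\|R\|_2>\Lambda\sqrt k/4$, the step is *unsafe*. Set $q=\chi=0$, $\xi=0$ and $R\leftarrow\mathcal M_v(R)$, and skip lines 3–5.
> 3. Set $q=p+\lambda\rho$ and $\xi=(\gamma/q)(Rv-\rho v)$.
> 4. With probability $q$, set $\chi=1$ and send $\sqrt{w/p}\,(v+\xi)$. Otherwise set $\chi=0$.
> 5. Set $R\leftarrow R+p\,vv^\top-\chi\,(vv^\top+\xi v^\top+v\xi^\top)$.

On a safe step, $p/2\le q\le3p/2$. On every step,

$$\xi\perp v\qquad\text{and}\qquad\|\xi\|^2\le\frac{\gamma}{4\lambda}\le\frac1{4k}. \tag{2}$$

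Indeed, a safe tilting step has $\|\xi\|\le(2\gamma/p)\,\Lambda\sqrt k/4=1/(2\sqrt k)$, and otherwise $\xi=0$.

Index the steps of a chunk by $t$. Write $\mathcal M_t=\mathcal M_{v_t}$ and $H_t=V_t+\xi_tv_t^\top+v_t\xi_t^\top$. Substituting $q_t$ and $\xi_t$ shows that, on safe and unsafe steps alike,

$$R_t=\mathcal M_t(R_{t-1})-(\chi_t-q_t)H_t .$$

Hence

$$R_s=-\sum_{t\le s}(\chi_t-q_t)K_{s,t},\qquad K_{s,t}=\mathcal M_s\cdots\mathcal M_{t+1}(H_t). \tag{3}$$

The maps $\mathcal M_t$ are deterministic, and $H_t$ and $q_t$ are fixed before $\chi_t$ is drawn. For each fixed $s$, (3) is therefore a sum of martingale differences. Each $K_{s,t}$ is symmetric, has Frobenius norm at most $2$, and is supported on the span of the round's pieces. That span has dimension at most $D$.

If all steps are safe, the chunk's contribution to the matrix in (1) is

$$\frac wp\,(R_s-G_s),\qquad G_s=\sum_{t\le s}\chi_t\,\xi_t\xi_t^\top . \tag{4}$$

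We call $R_s$ the noise and $G_s$ the bias.

### 4.2 Error Analysis

We use two inequalities for symmetric matrices of dimension at most $D$.

*Freedman* [12]. Let $Y$ be a sum of martingale differences $Y_t$ with $\|Y_t\|_2\le2$ and $\sum_t\mathbf E[Y_t^2\mid\text{past}]\preceq\sigma^2I$. Then

$$\Pr[\|Y\|_2\ge u]\le2D\exp\left(-\frac{u^2/2}{\sigma^2+2u/3}\right).$$

*Chernoff* [13]. Let $Y$ be a sum of independent positive semidefinite matrices, each of norm at most $b$. If $u\ge e^2\|\mathbf EY\|_2$, then $\Pr[\|Y\|_2\ge u]\le De^{-u/b}$.

The next lemma is proved in Appendix A. Its second part is where tilting removes the dependence on $d$.

**Lemma 2.** *For every outcome of Algorithm 4.1 and every $s$:*

*(a) $\sum_{t\le s}q_t\langle X,K_{s,t}\rangle^2\le3\Lambda\|X\|_F^2$ for every matrix $X$;*

*(b) $\sum_{t\le s}q_tK_{s,t}^2\preceq13\Lambda k\,I$.*

**Lemma 3.** *With probability at least $1-6D^2e^{-\Lambda/500}$, all steps of the round are safe, and the sum of the noise matrices of all chunks always has norm at most $mp$.*

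*Proof.* For each piece, apply Freedman's inequality to (3) three times, taking $\sigma^2$ from Lemma 2.

- For the scalar $\rho$, take $\sigma^2=3\Lambda$ and $u=\Lambda/2$.
- For the chunk's matrix $R$, take $\sigma^2=13\Lambda k$ and $u=\Lambda\sqrt k/4$.
- For the sum over all chunks, concatenate their independent martingales. Take $\sigma^2=52\Lambda mk$ and $u=\Lambda\sqrt{mk}=mp$.

Each application fails with probability at most $2De^{-\Lambda/500}$, and there are at most $D$ pieces. ∎

**Lemma 4.** *With probability at least $1-De^{-\Lambda}$, the sum of the bias matrices of all chunks always has norm at most $mp$.*

*Proof.* Only tilting has a bias, so assume $k^2=T$. The bias only grows, so it suffices to bound it at the end of the round. For a unit vector $x$,

$$q_t\langle x,\xi_t\rangle^2\le\frac{2\gamma^2}{p}\big\langle(I-V_t)xv_t^\top,\ R_{t-1}\big\rangle^2 .$$

By (3) and Lemma 2(a), the squared inner product on the right has expectation at most $3\Lambda$. The final bias $G$ of one chunk therefore satisfies

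$$\mathbf E[x^\top Gx]\le\frac{6T\gamma^2\Lambda}{p}=\frac{6p}{\Lambda}.$$

The expected total over all chunks has norm at most $24mp/\Lambda\le mp/e^2$. By (2), each chunk has $\|G\|_2\le T/(4k)=k/4$. Apply the Chernoff bound with $u=mp$ and $b=k/4$. Since $p\le1/2$ implies $k\le m$, we have $u/b=4\Lambda\sqrt{m/k}\ge\Lambda$. ∎

**Theorem 1.** *Let $m\le\varepsilon^{-2}$ and $L=\log\big(2m\log(2\beta N)/(\varepsilon\delta)\big)$. There is a stacking protocol that succeeds on every fixed stream with probability at least $1-\delta$. Each site message is one row or one number, and the expected cost is*

$$O\left(\min\left\{\frac m\varepsilon,\ \frac{L\sqrt{md}}\varepsilon,\ \frac{L\sqrt m}{\varepsilon^{5/4}},\ \frac L{\varepsilon^2}\right\}\log(2\beta N)\right).$$

*If all rows are known to have one nonzero entry, the expected cost is $O\big((L\sqrt m/\varepsilon)\log(2\beta N)\big)$.*

*Proof.* For balancing and tilting, (4) and Lemmas 3 and 4 give (1) throughout round $r$. The failure probability is at most $7D^2e^{-\Lambda/500}=\delta/(2r^2)$.

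For sampling, the matrix in (1) is $(w/p)\sum_t(p-\chi_t)V_t$. The sum has variance parameter at most $pD=3\Lambda mk$, so the third calculation in Lemma 3 applies unchanged. Summing the failure probabilities over $r$ and using Lemma 1 proves correctness.

A round sends at most $D\min\{1,2p\}=O(\min\{m,L\sqrt{mk}\}/\varepsilon)$ rows in expectation. Reports and broadcasts cost $O(m\log(2m)\log(2\beta N))$ in total. This is within the stated bounds because $m\le\varepsilon^{-2}$. ∎

## 5 A Lower Bound for Stacking Protocols

Fix a $\nu$-retracting protocol, and put

$$\kappa=\min\left\{\frac m{\log^4m},\ d,\ \frac1{\sqrt\varepsilon},\ \frac1{m\varepsilon^2},\ \frac1\nu\right\},\qquad\eta=10^{-5}.$$

We assume $m\ge2$ and $\kappa\ge\kappa_0:=2800/\eta^4$. We have not optimized constants. The symbols $k$ and $w$ are defined afresh in this section.

### 5.1 The Hard Stream

**Parameters.** Let $k$ be the largest power of two not exceeding $\eta^4\kappa$, so that $1400\le k\le m$. Set

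$$\tau=\eta^2\sqrt{m/k}\ \ge\ \log^2m.$$

Let $b\ge1$ be the least power of two with $k/b\le\tau$. Then $b\le k$ and $b\le\max\{1,2k/\tau\}$. Put $n=kb$ and $\phi=9600\,\varepsilon b\sqrt{mk}$. The definition of $\kappa$ gives

$$\phi\le9600\max\{\varepsilon\sqrt{mk},\ 2\varepsilon k^2/\eta^2\}\le1 .$$

**The grid.** Choose disjoint sets of coordinates $X$ and $Y$, of sizes $k$ and $b$. The $n$ pairs in $X\times Y$ are called *cells*. We order the cells recursively. Halve the longer side of the rectangle, choosing the $X$ side on ties. Visit all of the first half and then all of the second.

**Phases.** A *phase* visits every cell once in this order. If it starts at total weight $F$, set

$$\Delta=2\varepsilon F,\qquad w=\frac{2400\,\Delta}{\sqrt{mk}} .$$

At cell $(x,y)$, each site $j$ in turn receives the row

$$\sqrt w\,\big(e_x+\zeta_j(x,y)\,e_y\big),$$

where all signs $\zeta_j(x,y)$ are fresh, independent and uniform. The schedule does not depend on the signs. The phase adds weight $2mnw=\phi F\le F$.

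A phase is *clean* if both of the following hold.

- The error is at most $\Delta$ just before the phase and after each of its arrivals.
- The negative rows sent during the phase have total weight $W^-\le\eta^2mwn/k$.

A successful run meets the first condition in every phase. A phase is *cheap* if its cost is at most $\eta mn$. We show that a phase is unlikely to be both clean and cheap.

### 5.2 Rows Cannot Repair Other Cells

For a row $z$ sent during cell $(x,y)$, define its *spill* as

$$\operatorname{spill}(z)=\sum_{(x',y')\in X\times Y,\ (x',y')\ne(x,y)}|z_{x'}z_{y'}| .$$

This measures how much $z$ changes the estimate at all other cells.

**Lemma 5.** *In a clean phase, the total spill of all sent rows is at most $30\eta\,mwn$.*

*Proof.* Take a time interval within the phase and a set $U$ of coordinates. Over the interval, each diagonal entry of the error changes by at most $2\Delta$. Write $z_U$ for the restriction of $z$ to $U$. Summing over the rows of the interval gives

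$$\sum_{\text{sent }z}\|z_U\|^2\ \le\ \sum_{\text{input }a}\|a_U\|^2+2\Delta|U|+2\sum_{\text{negative }z}\|z\|^2 . \tag{5}$$

For $z$ sent during cell $(x,y)$, let $\alpha_z=|z_x|+|z_y|$. Let $\sigma_z$ be the $\ell_1$ norm of $z$ on $(X\cup Y)\setminus\{x,y\}$. Then $\operatorname{spill}(z)\le\alpha_z\sigma_z+\sigma_z^2$.

The recursion has $2^\ell$ rectangles at depth $\ell\ge1$, and they occupy disjoint time intervals. For such a rectangle $P$, let $U_P$ be the set of coordinates that belong to its parent but not to $P$. The size $u_\ell=|U_P|$ depends only on $\ell$. No input row touches $U_P$ while $P$ is being visited. By (5) and Cauchy–Schwarz,

$$\sum_{P\text{ at depth }\ell}\ \sum_{z\text{ sent during }P}\|z_{U_P}\|_1^2\ \le\ 2\Delta\,2^\ell u_\ell^2+2u_\ell W^- .$$

As $P$ ranges over the rectangles containing $(x,y)$, the sets $U_P$ partition $(X\cup Y)\setminus\{x,y\}$. Minkowski's inequality therefore gives

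$$\Big(\sum_z\sigma_z^2\Big)^{1/2}\le\sqrt{2\Delta}\sum_\ell\sqrt{2^\ell u_\ell^2}+\sqrt{2W^-}\sum_\ell\sqrt{u_\ell}.$$

At the first $\log(k/b)$ depths, $2^\ell u_\ell^2=n(k/b)2^{-\ell}$. At the remaining $2\log b$ depths, $2^\ell u_\ell^2\le n$. Hence

$$\sum_\ell\sqrt{2^\ell u_\ell^2}\le\big(3\sqrt{k/b}+2\log b\big)\sqrt n\le5\sqrt{\tau n}.$$

The numbers $u_\ell$ are $k/2,k/4,\ldots,1$ together with $b/2,b/4,\ldots,1$, so $\sum_\ell\sqrt{u_\ell}\le5\sqrt k$. We also have $2400\,\tau\Delta=\eta^2mw$ and $kW^-\le\eta^2mwn$. It follows that

$$\Big(\sum_z\sigma_z^2\Big)^{1/2}\le9\eta\sqrt{mwn}.$$

Applying (5) to each cell with $U=\{x,y\}$ gives

$$\sum_z\alpha_z^2\le4n(mw+2\Delta)+4W^-\le9mwn .$$

By Cauchy–Schwarz, the total spill is at most $(27\eta+81\eta^2)\,mwn\le30\eta\,mwn$. ∎

### 5.3 Unreported Signs Do Not Cancel

By Lemma 5, a site that seldom speaks leaves most of its signs unreported. The next lemma, proved in Appendix B, shows that the resulting error is large except with exponentially small probability. That strength lets us take a union bound over all possible broadcasts.

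**Lemma 6.** *Let $\zeta_1,\ldots,\zeta_m$ be independent and uniform in $\{\pm1\}^n$, and let $f_j:\{\pm1\}^n\to\mathbb R^n$ be arbitrary functions. Call $j$ quiet if at most $n/200$ entries of $f_j(\zeta_j)$ exceed $1/2$ in absolute value. Then*

$$\Pr\left[\text{at least }\tfrac m2\text{ indices are quiet and }\Big\|\sum_j\big(f_j(\zeta_j)-\zeta_j\big)\Big\|\le\frac{\sqrt{mn}}{1200}\right]\le15\cdot2^{-n/100}.$$

**Lemma 7.** *Each phase is both clean and cheap with probability at most $1/8$.*

*Proof.* Condition on the random string and on all earlier rows. A *transcript* lists the bits broadcast during the phase, each tagged with the index of the latest arrival. A cheap phase has at most $\eta n/\log m$ such bits. Since $2mn+1\le m^5$, the number of possible transcripts of a cheap phase is at most

$$(2mn+1)^{\eta n/\log m}\le2^{5\eta n}.$$

Fix one transcript and run each site against it, letting the site stay silent on any history the protocol leaves undefined. The rows sent by site $j$ are now a function of $\zeta_j$ alone. Let $f_j(\zeta_j)$ be the $X\times Y$ block of their contribution to the estimate, divided by $w$.

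Suppose the real phase is clean and cheap and has this transcript. An entry of $f_j(\zeta_j)$ can exceed $1/2$ in absolute value for only two reasons. Either site $j$ sent a message during that cell, or its other rows spilled more than $w/2$ onto the cell. By Lemma 5, at most $\eta mn+60\eta mn$ pairs of a site and a cell are of these kinds. Thus at most $200\cdot61\eta m\le m/2$ sites are not quiet.

Over the phase, the $X\times Y$ block of the error changes by $w\sum_j(f_j(\zeta_j)-\zeta_j)$. This matrix has spectral norm at most $2\Delta$ and rank at most $b$. Therefore

$$\Big\|\sum_j\big(f_j(\zeta_j)-\zeta_j\big)\Big\|_F\le\frac{2\Delta\sqrt b}w=\frac{\sqrt{mn}}{1200}.$$

So the event of Lemma 6 occurs for the functions defined by this transcript. A union bound over transcripts gives probability at most $15\cdot2^{5\eta n-n/100}$. This is at most $1/8$ because $n\ge1400$. ∎

**Theorem 2.** *Let $m\ge2$, $\kappa\ge\kappa_0$ and $\beta\ge m/\varepsilon$. Suppose a $\nu$-retracting protocol succeeds with probability at least $1/2$ on every stream with weights in $[1,\beta]$. Then on some such stream, of $N\le\beta^2$ rows with at most two nonzero entries each, its expected cost is*

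$$\Omega\left(\frac{\sqrt{m\kappa}}{\varepsilon}\log(\beta N)\right)=\Omega\left(\min\left\{\frac m{\varepsilon\log^2m},\ \frac{\sqrt{md}}\varepsilon,\ \frac{\sqrt m}{\varepsilon^{5/4}},\ \frac1{\varepsilon^2},\ \frac{\sqrt{m/\nu}}\varepsilon\right\}\log(\beta N)\right).$$

*This holds even if the sites know the schedule.*

*Proof.* Start with fixed multiples of $e_1$ whose weights lie in $[1,2]$ and sum to $F_0=mn/\phi$. This choice gives the rows of the first phase weight $1$. Continue with $r=\lfloor\log_8\beta\rfloor$ *epochs*, each consisting of $h=\lceil1/\phi\rceil$ phases.

An epoch multiplies the total weight by $(1+\phi)^h<8$, so all row weights lie in $[1,\beta]$. Also $N\le(2r+1)F_0\le\beta^2$, and hence $r=\Omega(\log(\beta N))$.

Consider a successful run and an epoch that starts at weight $F$. The negative rows sent in this epoch weigh at most $8\nu F$. Each of its phases that is not clean uses more than $\eta^2\phi F/(2k)$ of that weight. Since $\nu k\le\eta^4$, at most $16\nu k/(\eta^2\phi)\le h/2$ of its phases are not clean.

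The run succeeds with probability at least $1/2$, so the expected number of clean phases is at least $rh/4$. By Lemma 7, the expected number of phases that are not cheap is at least $rh/8$. The expected cost is thus at least

$$\frac{rh}8\,\eta mn=\Omega\left(\frac{r\,mn}\phi\right)=\Omega\left(\frac{r\sqrt{mk}}\varepsilon\right).$$

Some choice of the signs attains this average, and $k=\Theta(\kappa)$. ∎

## 6 Conclusion

Up to logarithmic factors, we have determined how far the protocols of [5] can be improved while the coordinator only stacks rows and broadcasts. In this class, P2 is nearly optimal for $m\le\min\{d,\varepsilon^{-1/2}\}$, even against randomized protocols. For $m$ between $\varepsilon^{-1/2}$ and $\varepsilon^{-3/2}$, tilting improves on both P2 and sampling. The bound of P4 is attainable, up to a logarithm, with one nonzero entry per row and is unattainable in general with two.

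Our lower bound does not cover a coordinator that discards rows freely, creates rows of its own, or addresses sites individually. It also requires accuracy at all times at once. We leave open whether the term $\sqrt{m/\nu}/\varepsilon$ is tight, and whether individual feedback lets an append-only output reach $\sqrt m/\varepsilon$.

## References

[1] R. Alweiss, Y. P. Liu and M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.

[2] S. G. Bobkov and G. P. Chistyakov. Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.*, 2014.

[3] M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. *APPROX*, 2016.

[4] R. Dwivedi and L. Mackey. Kernel thinning. *COLT*, 2021.

[5] M. Ghashami, J. M. Phillips and F. Li. Continuous matrix approximation on distributed data. *PVLDB*, 2014. arXiv:1404.7571.

[6] Z. Huang, X. Lin, W. Zhang and Y. Zhang. Communication-efficient distributed covariance sketch, with application to distributed PCA. *JMLR* 22, 2021.

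[7] Z. Huang and K. Yi. The communication complexity of distributed ε-approximations. *FOCS*, 2014.

[8] Z. Huang, K. Yi and Q. Zhang. Randomized algorithms for tracking distributed count, frequencies, and ranks. *PODS*, 2012.

[9] Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. *COLT*, 2019.

[10] E. Ram and I. Sason. On Rényi entropy power inequalities. *IEEE Trans. Inf. Theory*, 2016. arXiv:1601.06555.

[11] S. U. Stich, J.-B. Cordonnier and M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.

[12] J. A. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16, 2011.

[13] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[14] D. P. Woodruff and Q. Zhang. Tight bounds for distributed functional monitoring. *STOC*, 2012.

[15] K. Yi and Q. Zhang. Optimal tracking of distributed heavy hitters and quantiles. *Algorithmica*, 2013.

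[16] H. Yin, D. Wen, J. Li, Z. Wei, X. Zhang, P. Zhao and Z.-H. Zhou. AeroSketch: Near-optimal time matrix sketch framework for persistent, sliding window, and distributed streams. *Proc. ACM Manag. Data* 4(1), 2026.

[17] H. Zhang, Z. Huang, Z. Wei, W. Zhang and X. Lin. Tracking matrix approximation over distributed sliding windows. *ICDE*, 2017.

## Appendix A: Proof of Lemma 2

**An energy inequality.** Let $y_1,\ldots,y_s$ be real numbers. Let $X_s,\ldots,X_0$ be matrices, not necessarily symmetric, with $X_{t-1}=\mathcal M_t(X_t)+\lambda y_tV_t$. We claim that

$$\sum_{t\le s}\langle X_t,H_t\rangle^2\le\frac32\left(\frac{\|X_s\|_F^2}\lambda+\sum_{t\le s}y_t^2\right). \tag{6}$$

Put $g_t=\langle X_t,V_t\rangle$ and $o_t=\|V_tX_t(I-V_t)+(I-V_t)X_tV_t\|_F$. By convexity, $((1-\lambda)g_t+\lambda y_t)^2\le(1-\lambda)g_t^2+\lambda y_t^2$. Since also $(1-\gamma)^2\le1-\gamma$,

$$\|X_{t-1}\|_F^2\le\|X_t\|_F^2-\lambda g_t^2-\gamma o_t^2+\lambda y_t^2 .$$

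By (2) and Cauchy–Schwarz,

$$\langle X_t,H_t\rangle^2\le\big(|g_t|+\sqrt2\,\|\xi_t\|\,o_t\big)^2\le\frac3{2\lambda}\big(\lambda g_t^2+\gamma o_t^2\big).$$

Summing over $t$ and telescoping proves (6).

**Part (a).** Take $X_s=X$ and all $y_t=0$. The maps $\mathcal M_t$ are self-adjoint, so $\langle X,K_{s,t}\rangle=\langle X_t,H_t\rangle$. Now apply (6), together with $q_t\le3p/2$ and $p/\lambda=\Lambda$.

**Part (b) for balancing.** For a unit vector $x$ we have $\|K_{s,t}x\|^2=\sum_{i\le d}\langle e_ix^\top,K_{s,t}\rangle^2$. Summing (a) over $i$ gives the bound $3\Lambda d$.

If all pieces are basis vectors, each $K_{s,t}$ is a multiple of $V_t$. Then $\sum_tq_tK_{s,t}^2$ is diagonal, and (a) with $X=e_ie_i^\top$ bounds its entries by $3\Lambda$.

**Part (b) for tilting.** We compare $\mathcal M_t$ with conjugation by $Q_t=I-\gamma V_t$. For every matrix $Y$,

$$Q_tYQ_t=\mathcal M_t(Y)+\mu\langle Y,V_t\rangle V_t,\qquad\mu=\lambda-2\gamma+\gamma^2 .$$

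Since $0\le\gamma\le\lambda\le1$, we have $|\mu|\le\lambda$.

Fix a unit vector $x$. Put $W_t=Q_{t+1}\cdots Q_s$, $x_t=W_tx$ and $c_t=\langle x_t,v_t\rangle$. Then $\|x_{t-1}\|^2\le\|x_t\|^2-\gamma c_t^2$, so

$$\sum_{t\le s}c_t^2\le1/\gamma . \tag{7}$$

For each $i\le d$, define

$$X^i_t=\mathcal M_{t+1}\cdots\mathcal M_s(e_ix^\top),\qquad Y^i_t=(W_te_i)\,x_t^\top,\qquad Z^i_t=X^i_t-Y^i_t .$$

We have $Y^i_{t-1}=Q_tY^i_tQ_t$. Hence $Z^i_s=0$ and $Z^i_{t-1}=\mathcal M_t(Z^i_t)-\mu\langle Y^i_t,V_t\rangle V_t$. By (6),

$$\sum_t\langle Z^i_t,H_t\rangle^2\le\frac32\sum_t\langle Y^i_t,V_t\rangle^2 .$$

For any matrix $M$,

$$\sum_i\langle Y^i_t,M\rangle^2=\|W_t^\top Mx_t\|^2\le\|Mx_t\|^2 .$$

We use this with $M=V_t$, where $\|V_tx_t\|^2=c_t^2$, and with $M=H_t$, where (2) gives

$$\|H_tx_t\|^2=\big\|c_t(v_t+\xi_t)+\langle\xi_t,x_t\rangle v_t\big\|^2\le\frac52c_t^2+\frac1{2k}.$$

Combining these bounds with (7) and $s\le T=k^2$,

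$$\sum_t\|K_{s,t}x\|^2\le2\sum_{i,t}\langle Z^i_t,H_t\rangle^2+2\sum_{i,t}\langle Y^i_t,H_t\rangle^2\le8\sum_tc_t^2+\frac sk\le\frac{8\Lambda k}p+k .$$

Finally, $q_t\le3p/2$ gives $\sum_tq_t\|K_{s,t}x\|^2\le12\Lambda k+\tfrac32pk\le13\Lambda k$. ∎

## Appendix B: Proof of Lemma 6

We use a theorem of Bobkov and Chistyakov [2, Theorem 1]; see also [10, (67)]. If $\ell$ independent random vectors in $\mathbb R^n$ have densities bounded by $M$, then their sum has density bounded by $(e/\ell)^{n/2}M$.

Let $\mathcal G_j$ be the set of sign vectors for which $j$ is quiet. Call $j$ *rare* if $|\mathcal G_j|<2^{0.99n}$. By Markov's inequality, the probability that at least $m/4$ rare indices are quiet is at most $4\cdot2^{-n/100}$.

Outside this case, the event of the lemma implies that the set $J$ of quiet indices that are not rare has size $\ell\ge m/4$. Condition on such a set $J$ and on all $\zeta_j$ with $j\notin J$. The vectors $\zeta_j$ with $j\in J$ are then independent and uniform on their sets $\mathcal G_j$. Put $Z_j=f_j(\zeta_j)-\zeta_j$ and $\varrho=\sqrt{n/800}$.

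**One site.** Let $j\in J$, and suppose $\|Z_j-z\|\le\varrho$ for a fixed point $z$. Then $Z_j$ and $z$ differ by at least $1/2$ in at most $n/200$ coordinates. Since $j$ is quiet, all but $n/100$ coordinates $i$ satisfy $|z_i+\zeta_j(i)|<1$. On those coordinates, $z$ determines $\zeta_j(i)$.

So $\zeta_j$ lies in a fixed Hamming ball of radius $n/100$. This ball has at most $2^{0.09n}$ points, because the binary entropy of $0.01$ is below $0.09$. Thus $Z_j$ lies in any given Euclidean ball of radius $\varrho$ with probability at most $2^{-0.9n}$.

**The sum.** Let $U_j$ be independent and uniform on the centered ball of radius $\varrho$, and let $\omega$ be the volume of that ball. Each $Z_j+U_j$ has density at most $2^{-0.9n}/\omega$. By the cited theorem, $\sum_{j\in J}(Z_j+U_j)$ lies in any given ball of radius $1.1\varrho\sqrt\ell$ with probability at most

$$\big(1.1\sqrt e\cdot2^{-0.9}\big)^n\le0.98^n .$$

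We have $\mathbf E\|\sum_{j\in J}U_j\|^2\le\ell\varrho^2$. By Markov's inequality, $\|\sum_{j\in J}U_j\|\le1.05\varrho\sqrt\ell$ with probability at least $1/11$, independently of the $Z_j$. Hence $\sum_{j\in J}Z_j$ lies in any given ball of radius $0.05\varrho\sqrt\ell$ with probability at most $11\cdot0.98^n$.

This radius is at least $\sqrt{mn}/1200$, and the indices outside $J$ only shift the center. The total probability is therefore at most $4\cdot2^{-n/100}+11\cdot0.98^n\le15\cdot2^{-n/100}$. ∎
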